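# Exact Markov chain Monte Carlo with one pool of particles for all observations and parameter values

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian inference when the likelihood is a product of $n$ expectations over the random seed of a simulator. Recycled estimators share seeds between observations, and correlated methods share them between parameter values. We propose a Markov chain that does both and preserves the posterior distribution. For any data with bounded normalized potentials, we give non-asymptotic conditions on the number of particles under which its autocorrelation times are controlled, with universal constants, by those of Metropolis–Hastings with the exact likelihood.

We apply this to approximate Bayesian computation without summary statistics, using a Gaussian kernel of bandwidth $\epsilon$ in $\mathbb R^k$. We assume a bounded parameter set, local proposals, exponential tails, and a Lipschitz simulator and log-density. With high probability an iteration then needs $\mathcal O(n+\epsilon^{-k-2})$ simulations, up to logarithmic factors in the second term, even under smooth misspecification. The costs of sample size and tolerance are therefore added rather than multiplied. In a location model with a two-point prior and small $\epsilon\ge n^{-1/2}$, we prove that this order is optimal among methods that can only sample seeds, and that such methods need at least order $n\epsilon^{-k}$ simulations per effective sample if they give up either kind of sharing.

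## 1 Introduction

Let $\mu$ be a probability measure on a measurable space $(E,\mathcal E)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For $p\in[\![1,n]\!]:=\{1,\dots,n\}$ and $\theta\in\Theta$, let $G_{p,\theta}:E\to[0,\infty)$ be a potential function, jointly measurable in $\theta$ and its argument, with $0<\mu(G_{p,\theta})<\infty$. Given a prior density $\pi_0$ with respect to a $\sigma$-finite measure ${\rm d}\theta$, we wish to compute expectations under the posterior density

$$\pi(\theta)\propto\pi_0(\theta)\gamma(\theta),\qquad\gamma(\theta):=\prod_{p=1}^n\mu(G_{p,\theta}).$$

We can sample from $\mu$ and evaluate the potentials, but we cannot compute $\gamma$. We write $\bar G_{p,\theta}:=G_{p,\theta}/\mu(G_{p,\theta})$.

**Example 1.** A simulator maps a seed $U\sim\mu$ to a latent variable $X=T_\theta(U)$, and an observation has density $g(X,\cdot)$ given $X$. Its marginal density is $\nu_\theta(y):=\int g(T_\theta(u),y)\mu({\rm d}u)$. For independent observations $y_1,\dots,y_n$, the likelihood is $\gamma(\theta)$ with $G_{p,\theta}(u)=g(T_\theta(u),y_p)$. We call one computation of $T_\theta(u)$ a *simulation* and one computation of $g$ an *evaluation*. Simulations are often far more expensive than evaluations.

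Pseudo-marginal methods (Beaumont, 2003; Andrieu and Roberts, 2009) replace $\gamma(\theta)$ by an unbiased estimate. With separate seeds, or particles, for each factor, they typically need order $Cn^2$ simulations per iteration. Here $C$ is the average of $\|\bar G_{p,\theta}\|^2-1$, which is large when an observation is informative about its latent variable. For a kernel of bandwidth $\epsilon$ in $\mathbb R^k$, it grows like $\epsilon^{-k}$.

One way to reduce this cost is to share particles between observations. Extending the permanent estimator of Kuznetsov (1996), Lee, Tiberi and Zanella (2017) constructed a recycled estimator whose expected relative variance is controlled by order $Cn$ simulations and $Cn^2$ evaluations. Their guarantee holds at the parameter that generated the data. In the same setting, the second moment of the underlying permanent was computed by Jiao, Wu and Xu (2025) in work on the broken sample problem.

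Another way is to share particles between the current and proposed parameter values. This is the idea behind non-centred parametrizations (Papaspiliopoulos et al., 2007) and the correlated and block pseudo-marginal methods (Deligiannidis et al., 2018; Tran et al., 2016). Yıldırım et al. (2018) and Andrieu et al. (2021) estimate the likelihood ratio directly, and the former show that the number of particles per observation need not grow with $n$. In all of these methods each observation has its own particles, so the cost is $n$ times the cost of one observation.

Lee et al. (2017, Section 6) asked whether recycling and correlation could be combined to obtain further gains. We show that they can, and that the form of the cost changes. Table 1 gives our lower bounds for a Gaussian kernel. The chain proposed here attains the bottom right entry up to logarithmic factors.

| | Separate for each $\theta$ | Shared between values of $\theta$ |
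|---|---|---|
| **Separate for each observation** | $n^2\epsilon^{-k}$ | $n\epsilon^{-k-2}$ |
| **Shared between observations** | $n\epsilon^{-k}$ | $n+\epsilon^{-k-2}$ |

*Table 1. Orders of the lower bounds on seeds per effective sample in the setting of Theorem 4, for methods that access $\mu$ only by sampling.*

Using one set of draws for all observations and parameter values is familiar in simulated maximum likelihood (L.-F. Lee, 1992), where simulation error is tolerated. Our difficulty is to do so without changing the target, and then to analyse $n$ factors that compete for the same particles. We visit the observations in random order, and use an inequality for randomly ordered products of contractions to show that the errors in different factors still cancel.

Section 2 defines the chain. Section 3 compares it with the chain that uses the exact likelihood and gives a general lower bound. Section 4 specializes to latent variable models, and Section 5 discusses limitations. The proofs are in the appendices.

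## 2 The pooled Markov chain

The chain has three tuning parameters: integers $M\ge m\ge2$ and a set $A\subseteq[\![1,n]\!]$. Its state is $(\theta,\zeta)$ with $\zeta\in E^N$ and $N:=n+M$. For $p\le n$, particle $\zeta_p$ is held by observation $p$. The other $M$ particles form the *pool*. The extended target is

$$\Pi({\rm d}\theta,{\rm d}\zeta):=\pi(\theta){\rm d}\theta\,\Pi_\theta({\rm d}\zeta),\qquad\Pi_\theta({\rm d}\zeta):=\prod_{p=1}^n\bar G_{p,\theta}(\zeta_p)\,\mu^{\otimes N}({\rm d}\zeta).$$

Let $q$ be a proposal density, with proposals outside $\Theta$ rejected. The parameter is updated by Algorithm 1. Each observation in $A$ estimates its own likelihood ratio from its particle and part of the pool. It may then trade its particle for one in the pool.

> **Algorithm 1. A sweep from $(\theta,\zeta)$**
>
> 1. Sample $\theta'\sim q(\theta,\cdot)$ and a uniform permutation $\sigma$ of $[\![1,n]\!]$. Set $x\leftarrow\zeta$ and $Z\leftarrow1$.
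> 2. For $p=\sigma_1,\dots,\sigma_n$:
>    - (a) If $p\in A$, let $J_p$ consist of $p$ and a uniform subset of $[\![n+1,N]\!]$ of size $m-1$. Otherwise let $J_p=\{p\}$.
>    - (b) Set $Z\leftarrow Z\sum_{j\in J_p}G_{p,\theta'}(x_j)\big/\sum_{j\in J_p}G_{p,\theta}(x_j)$. If $Z=0$, stop and return $(\theta,\zeta)$.
>    - (c) Sample $I_p\in J_p$ with $\mathbb P(I_p=i)\propto G_{p,\theta'}(x_i)$. Interchange $x_p$ and $x_{I_p}$.
> 3. Return $(\theta',x)$ with probability $\min\left\{1,Z\dfrac{\pi_0(\theta')q(\theta',\theta)}{\pi_0(\theta)q(\theta,\theta')}\right\}$. Otherwise return $(\theta,\zeta)$.

A sweep is an annealed move in the sense of Neal (2005) and Karagiannis and Andrieu (2013), along a path that changes one factor at a time. The ratio of sums in Step 2(b) is related to the averaged acceptance ratios of Andrieu et al. (2021). The sequential selection in Step 2(c) comes from the recycled estimator, except that a particle is returned to the pool whenever one is removed.

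Two simpler moves refresh the particles.

> **Algorithm 2. One iteration of the pooled chain**
>
> Perform a ${\rm Poisson}(1+M+nm)$ number of moves. Choose their types independently, with probabilities proportional to $1$, $M$ and $nm$ respectively.
>
> 1. *Sweep.* Apply Algorithm 1.
> 2. *Renewal.* Choose $j>n$ uniformly and replace $\zeta_j$ by a new draw from $\mu$.
> 3. *Swap.* Choose $p\le n$ and $j>n$ uniformly. Interchange $\zeta_p$ and $\zeta_j$ with probability $\min\{1,G_{p,\theta}(\zeta_j)/G_{p,\theta}(\zeta_p)\}$.

We denote the resulting Markov kernel by $P$.

**Proposition 1.** *For every choice of $M$, $m$ and $A$, the kernel $P$ is reversible with respect to $\Pi$.*

**Remark 1.** In Example 1 we store the outputs $T_\theta(\zeta_j)$ at the current parameter. A sweep then needs $N$ simulations, a renewal one, and a swap none. On average an iteration uses at most $n+2M$ simulations and $4nm$ evaluations.

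## 3 Scaling of the number of particles

### 3.1 Comparison with the exact likelihood

Assume from now on that there are finite constants $\kappa_p\ge\sup_{\theta,u}\bar G_{p,\theta}(u)$. Write $\theta\sim\theta'$ if $q(\theta,\theta')q(\theta',\theta)>0$. For such a pair let

$$\Delta_p:=\bar G_{p,\theta'}-\bar G_{p,\theta},\qquad\delta_p:=\mu\left(\frac{\Delta_p^2}{\bar G_{p,\theta}+\bar G_{p,\theta'}}\right),$$

with $0/0=0$ throughout. For a level $K\ge1$ let $r_p:=\min\{1,K/\kappa_p\}$, and define

$$V:=\sup_{\theta\sim\theta'}\Big\|\sum_{p=1}^n\Delta_p\Big\|^2,\qquad D:=\sup_{\theta\sim\theta'}\sum_{p=1}^n\kappa_p\delta_p,\qquad\Lambda:=\sup_{\theta,u}\sum_{p=1}^nr_p\bar G_{p,\theta}(u).$$

In $V$ the sum is inside the norm, so different observations can cancel. The quantity $D$ measures how much the individual conditional laws of the seeds change, and $\Lambda$ measures the competition for any one seed. We tune the chain so that

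$$K\ge c_0D,\qquad m\ge c_0K\log(2nK),\qquad M\ge\max\{m,\Lambda,c_0V\},\qquad A=\{p:\kappa_p\le K\},\tag{1}$$

where $c_0\ge24$ is a sufficiently large universal constant. The observations outside $A$ are outliers, for which $m$ draws from $\mu$ may contain no suitable seed.

**Proposition 2.** *Assume (1) and fix $\theta\sim\theta'$. Run Step 2 of Algorithm 1, in uniformly random order, from $\zeta\sim\Pi_\theta$, and let $W:=Z\gamma(\theta)/\gamma(\theta')$. Then $\mathbb E[W]\le1$ and $\mathbb E[\sqrt W]\ge0.92$.*

Thus $Z$ estimates the likelihood ratio well at stationarity. This alone does not ensure efficiency, because the particles could mix slowly. Our main result accounts for their mixing. Let $P_\star$ be the Metropolis–Hastings kernel with target $\pi$ and proposal $q$. We write ${\rm var}(\varphi,P)$ for the asymptotic variance of ergodic averages of $\varphi(\theta)$ under the stationary chain, and ${\rm gap}(P)$ for the right spectral gap.

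**Theorem 1.** *Assume (1). Then for every $\varphi\in L^2(\pi)$,*

$${\rm var}(\varphi,P)\le50\,{\rm var}(\varphi,P_\star)+51\,{\rm var}_\pi(\varphi).$$

*Moreover,*

$$\frac1{{\rm gap}(P)}\le1+\frac{50}{{\rm gap}(P_\star)}+\frac7{\min_pr_p}.$$

**Remark 2.** The data in Theorem 1 are arbitrary. No smoothness, posterior concentration or restriction on dimension is assumed. The variance bound does not involve $\min_pr_p$. The particle of an outlier may move slowly, but its effect on $\theta$ is already accounted for in $D$.

### 3.2 A lower bound

To describe how a method shares its particles, let $\mathcal C$ be a finite measurable partition of $[\![1,n]\!]\times\Theta$. Give each cell $C$ its own seed distribution $\mu_C$, and let the likelihood be $\prod_p\mu_{C(p,\theta)}(G_{p,\theta})$, where $C(p,\theta)$ is the cell containing $(p,\theta)$.

A *$\mathcal C$-procedure with budget $S$* knows everything except the distributions $\mu_C$. It takes $S$ fresh draws, each from a cell chosen in the light of the previous draws, and returns an estimate $\hat\varphi_S$ of the posterior mean of $\varphi$. A general-purpose method that never uses a seed in two cells remains valid when the cells have different distributions, which is the reason for this definition. The pooled chain corresponds to a single cell.

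**Theorem 2.** *Let $\varphi$ be bounded and define, with $\pi$ the posterior when every $\mu_C$ equals $\mu$,*

$$s_C(u):=\int\{\varphi(\theta)-\pi(\varphi)\}\sum_{p:(p,\theta)\in C}\bar G_{p,\theta}(u)\,\pi(\theta){\rm d}\theta.$$

*There are bounded functions $h_C$ with $\mu(h_C)=0$ such that the following holds. Let $\mathbb E_t$ and $\pi^t$ denote expectation and the posterior when $\mu_C=(1+th_C)\mu$. Every sequence of $\mathcal C$-procedures satisfies*

$$\lim_{t_0\downarrow0}\ \liminf_{S\to\infty}\ \sup_{|t|\le t_0}S\,\mathbb E_t\big[\{\hat\varphi_S-\pi^t(\varphi)\}^2\big]\ge\Big(\sum_{C\in\mathcal C}\|s_C-\mu(s_C)\|\Big)^2.$$

Let $\mathcal N(\mathcal C)$ be the right-hand side divided by ${\rm var}_\pi(\varphi)$. This is a local minimax lower bound on the number of seeds, and hence of simulations, per effective sample.

**Corollary 1.** *Let the prior be supported on two points $\theta,\theta'$, let $\varphi=\mathbb I_{\{\theta'\}}$, and let $\varpi:=\pi(\varphi)\in(0,1)$. Then $\mathcal N(\mathcal C)/\{\varpi(1-\varpi)\}$ is at least*

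1. *$\|\sum_p\Delta_p\|^2$ if there is one cell;*
2. *$\|\sum_p(\bar G_{p,\theta}-1)\|^2$ if there is one cell for each parameter value;*
3. *$(\sum_p\|\Delta_p\|)^2$ if there is one cell for each observation;*
4. *$(\sum_p\|\bar G_{p,\theta}-1\|)^2$ if there is one cell for each pair.*

The first bound shows that, in a two-point problem with $\varpi$ bounded away from $0$ and $1$, the term $V$ in (1) is unavoidable whatever the data.

## 4 Latent variable models

A short calculation explains why the cost can be additive. In Example 1, suppose that the marginal densities are positive, and let $\mathsf E$ denote expectation over independent $Y_1,\dots,Y_n\sim\nu_\theta$. Then

$$\mathsf E[\Delta_1(u)]=\int g(T_{\theta'}(u),y)\{\nu_\theta(y)/\nu_{\theta'}(y)-1\}{\rm d}y,$$

so Jensen's inequality gives

$$\mathsf E\Big\|\sum_p\Delta_p\Big\|^2\le n\,\mathsf E\|\Delta_1\|^2+n^2\int\frac{(\nu_\theta-\nu_{\theta'})^2}{\nu_{\theta'}}.$$

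In a regular model, $\mathsf E\|\Delta_1\|^2$ and the integral are both of order $|\theta-\theta'|^2$, and the natural step length is $n^{-1/2}$. The first term then does not grow with $n$. The second is of order $n$ but involves only the marginal laws, so it does not suffer from a narrow kernel. We now give bounds that are uniform in $\theta$ and allow for outliers.

### 4.1 Approximate Bayesian computation

Let $T_\theta$ take values in $\mathbb R^k$, and let $g(x,y)=g_\epsilon(x-y)$, where $g_\epsilon$ is the ${\rm Normal}(0,\epsilon^2I_k)$ density and $0<\epsilon\le1$. This is approximate Bayesian computation without summary statistics. The model is well specified if the data come from the simulator and have the same noise added to them (Fearnhead and Prangle, 2012).

**Assumption 1.** For some $L\ge1$:

1. $\Theta\subset\mathbb R^d$ is convex with diameter at most $L$, and $q(\theta,\theta')=0$ when $|\theta-\theta'|>Ln^{-1/2}$.
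2. $|T_\theta(u)-T_{\theta'}(u)|\le L|\theta-\theta'|$ for all $u,\theta,\theta'$.
3. $T_\theta(U)$ has a positive density $f_\theta$, and $|\log f_\theta(x)-\log f_{\theta'}(x')|\le L(|\theta-\theta'|+|x-x'|)$.
4. $Y_1,\dots,Y_n$ are independent with density $w\nu_{\theta_0}$, where $\theta_0\in\Theta$ and $w:\mathbb R^k\to[0,L]$ is $L$-Lipschitz.

The prior is arbitrary, and $w\not\equiv1$ allows misspecification. No regularity in the seed is required. For example, parts 2 and 3 hold, for some $L$, for any simulator that is uniformly Lipschitz in $\theta$ and whose output includes an independent additive logistic term in each coordinate.

**Theorem 3.** *Suppose Assumption 1 holds and $n\ge2$. Let $v<\infty$ be the volume of a set $\mathsf B$ with $\nu_{\theta_0}(\mathsf B^\complement)\le n^{-2}$, and put $H:=1+v\epsilon^{-k-2}$. For each $\eta\in(0,1)$ there is a constant $c=c(k,d,L,\eta)$ such that, with probability at least $1-\eta-L/n$, condition (1) can be satisfied with*

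$$M\le c\{n+H\log(nH)\},\qquad m\le cH\log(nH).\tag{2}$$

*The conclusions of Theorem 1 then hold at an expected cost per iteration of $\mathcal O\{n+H\log(nH)\}$ simulations and $\mathcal O\{nH\log(nH)\}$ evaluations.*

**Remark 3.** If $f_{\theta_0}$ has an exponential moment, one can take $v=\mathcal O(\log^kn)$ uniformly in $\epsilon$. For fixed $\epsilon$, the total number of simulations and evaluations is then linear in $n$ up to logarithms. The number of simulations remains $\mathcal O(n)$ for $\epsilon=n^{-a}$ with any $0\le a<1/(k+2)$. A vanishing tolerance therefore costs only a bounded number of synthetic data sets per iteration.

The next result gives the lower bounds in Table 1.

**Theorem 4.** *Let $E=\mathbb R^k$, and let $\mu$ have a positive density with Lipschitz logarithm and an exponential moment. Let $T_\theta(u)=u+\theta\mathbf e_1$ for $\theta\in[0,1]$, where $\mathbf e_1$ is the first basis vector. Take the uniform prior on $\{0,n^{-1/2}\}$, $\varphi=\mathbb I_{\{n^{-1/2}\}}$, and independent $Y_p\sim\nu_0$. There are $c,\epsilon_0>0$, depending only on $\mu$, such that the following holds for $n^{-1/2}\le\epsilon\le\epsilon_0$. For each of the four partitions in Corollary 1, with probability at least $1/100$, $\mathcal N(\mathcal C)$ is at least, respectively,*

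$$c(n+\epsilon^{-k-2}),\qquad cn\epsilon^{-k},\qquad cn\epsilon^{-k-2},\qquad cn^2\epsilon^{-k}.$$

This model satisfies Assumption 1 when $q$ always proposes the other support point, and then ${\rm var}(\varphi,P_\star)\le{\rm var}_\pi(\varphi)$. By Theorems 1 and 3, the pooled chain attains the first bound up to logarithmic factors in the term $\epsilon^{-k-2}$.

### 4.2 Discrete observations

Simulators with discrete output are discontinuous in $\theta$, but a small change in $\theta$ often changes the output only with small probability. No kernel is needed in this case.

**Proposition 3.** *Let $T_\theta$ take values in a finite set $\mathsf Y$, with $\nu_\theta(y):=\mu(T_\theta=y)>0$, and let $G_{p,\theta}=\mathbb I\{T_\theta=Y_p\}$ for independent $Y_p\sim\nu_{\theta_0}$, where $n\ge2$. Suppose that $\theta_0\in\Theta\subseteq\{\theta\in\mathbb R^d:|\theta-\theta_0|\le n^{-1/4}\}$, that proposed steps have length at most $Ln^{-1/2}$, and that*

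$$\mu\big(\{T_\theta=y\}\,\triangle\,\{T_{\theta'}=y\}\big)\le L|\theta-\theta'|\,\nu_\theta(y)\qquad\text{for all }y,\theta,\theta'.$$

*Then with probability at least $1-\eta$, conditions (1) and (2) can be satisfied with $H=|\mathsf Y|\sqrt n$ and $c=c(L,\eta)$.*

On this neighbourhood of $\theta_0$, $\mathcal O(n)$ simulations thus suffice for up to order $\sqrt n/\log n$ categories. By comparison, the second quantity in Corollary 1, evaluated at $\theta_0$, is $n$ times Pearson's statistic and has mean $n(|\mathsf Y|-1)$.

## 5 Discussion

Recycling lets the errors made for different observations cancel. Common seeds make each of those errors small when the proposed step is short. In the models of Section 4, the two effects together remove the product of the sample size and the cost of one observation. Theorem 4 shows that neither effect suffices alone.

The tuning in (1) requires bounds on $\kappa_p$, $V$, $D$ and $\Lambda$, which in practice would come from a pilot run. A poor choice affects efficiency but not the invariant distribution. The constants have not been optimized, and we report no numerical experiments.

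Theorem 1 takes suprema over the whole parameter set, which is why that set is restricted in Section 4. We have not shown that $D$ and $\Lambda$ are necessary for every problem. Finally, the lower bounds concern long runs of methods that access $\mu$ only by sampling. They do not cover methods that exploit smoothness in the seed, such as gradient-based updates or the autoregressive updates of Deligiannidis et al. (2018).

# Appendices

For a fixed pair $\theta,\theta'$ we write $a_p:=\bar G_{p,\theta}$ and $b_p:=\bar G_{p,\theta'}$. Thus $\Delta_p=b_p-a_p$, $\mu(\Delta_p)=0$, $\kappa_p\ge1$ and

$$\|\sqrt{a_p}-\sqrt{b_p}\|^2\le\delta_p\le2\|\sqrt{a_p}-\sqrt{b_p}\|^2,\qquad\|\Delta_p\|^2\le2\kappa_p\delta_p.\tag{3}$$

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $X$ is a square-integrable function of independent variables and $X_i$ does not depend on the $i$th of them, then ${\rm var}(X)\le\sum_i\mathbb E[(X-X_i)^2]$.

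## A Proof of Proposition 1

Renewals are Gibbs updates and swaps are Metropolis updates for $\Pi$, so both are reversible.

Describe a completed sweep by $\omega=(\zeta,\sigma,J,I)$, and let $\zeta'$ be the final value of $x$. Let $\lambda$ be the measure on such paths given by $\mu^{\otimes N}$, the laws of $\sigma$ and $J$, and counting measure for $I\in\prod_pJ_p$. Let $\omega^*$ be the path with initial value $\zeta'$, the reversed order, and the same $J$ and $I$. For fixed $(\sigma,J,I)$, the map $\zeta\mapsto\zeta'$ is a product of transpositions. Hence $\omega\mapsto\omega^*$ is an involution that preserves $\lambda$.

Let $S_p$ and $S_p'$ be the sums of $a_p$ and $b_p$ over the particles in positions $J_p$ when $p$ is visited. These particles are the same, up to order, for $\omega$ and $\omega^*$. Position $p$ changes only during that visit. Therefore the $\lambda$-densities of $\omega$ for a sweep from $\Pi_\theta$ towards $\theta'$, and of $\omega^*$ for a sweep from $\Pi_{\theta'}$ towards $\theta$, are

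$$F(\omega)=\prod_p\frac{a_p(\zeta_p)b_p(\zeta_p')}{S_p'},\qquad\tilde F(\omega)=\prod_p\frac{a_p(\zeta_p)b_p(\zeta_p')}{S_p}.$$

Each has integral at most one, since a sweep may stop early. They are positive on the same set, where $\tilde F/F=\prod_pS_p'/S_p=Z\gamma(\theta)/\gamma(\theta')=W$. The stationary measure of accepted sweeps is consequently

$$\min\{\pi(\theta)q(\theta,\theta')F(\omega),\ \pi(\theta')q(\theta',\theta)\tilde F(\omega)\}\,{\rm d}\theta\,{\rm d}\theta'\,\lambda({\rm d}\omega).\tag{4}$$

This is invariant under $(\theta,\theta',\omega)\mapsto(\theta',\theta,\omega^*)$, so sweeps are reversible. Finally $P=e^{\mathcal L}$ for the bounded self-adjoint operator

$$\mathcal L:=(P_{\rm sweep}-{\rm Id})+M(P_{\rm renewal}-{\rm Id})+nm(P_{\rm swap}-{\rm Id}).\qquad\square$$

## B Proof of Proposition 2

We will express $\mathbb E[\sqrt W]$ through a product of operators acting on functions of the pool. The first lemma controls such products.

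**Lemma 1.** *Let $Q_1,\dots,Q_n$ be linear contractions on a real Hilbert space, and let $\mathbf 1$ be a unit vector. Put*

$$e_p:=Q_p\mathbf 1-\mathbf 1,\qquad e_p^*:=Q_p^*\mathbf 1-\mathbf 1,\qquad t_p:=1-\langle\mathbf 1,Q_p\mathbf 1\rangle,\qquad t:=\sum_pt_p.$$

*For a uniform permutation $\sigma$,*

$$1-\mathbb E\langle\mathbf 1,Q_{\sigma_1}\cdots Q_{\sigma_n}\mathbf 1\rangle\le5t+\frac14\Big\|\sum_pe_p\Big\|^2+\frac14\Big\|\sum_pe_p^*\Big\|^2.$$

*Proof.* Since $Q_p$ and $Q_p^*$ are contractions, both $\|e_p\|^2$ and $\|e_p^*\|^2$ are at most $2t_p$. Telescoping first from the right and then from the left gives

$$\langle\mathbf 1,Q_{\sigma_1}\cdots Q_{\sigma_n}\mathbf 1\rangle=1-t+\sum_{i<j}\langle e^*_{\sigma_i},Q_{\sigma_{i+1}}\cdots Q_{\sigma_{j-1}}e_{\sigma_j}\rangle.$$

Fix $i<j$ and condition on $\sigma_{i+1},\dots,\sigma_{j-1}$. Let $R$ be the corresponding product of operators, $B$ the set of the other indices, and $b:=|B|$. The pair $(\sigma_i,\sigma_j)$ is uniform among ordered pairs of distinct elements of $B$. The conditional expectation of the $(i,j)$ term is therefore

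$$\frac{\langle\sum_Be_p^*,R\sum_Be_p\rangle-\sum_B\langle e_p^*,Re_p\rangle}{b(b-1)}.$$

The numerator has absolute value at most $\frac12\|\sum_Be_p\|^2+\frac12\|\sum_Be^*_p\|^2+2\sum_Bt_p$. The set $B$ is a uniform subset of size $b$, so

$$\mathbb E\Big\|\sum_Be_p\Big\|^2\le\frac{b(b-1)}{n(n-1)}\Big\|\sum_pe_p\Big\|^2+\frac{2bt}n,$$

and likewise for $e^*$. The expectation of the $(i,j)$ term is thus at most

$$\frac{\|\sum_pe_p\|^2+\|\sum_pe_p^*\|^2}{2n(n-1)}+\frac{4t}{n(b-1)}$$

in absolute value. For each $b\in[\![2,n]\!]$ there are exactly $b-1$ pairs $(i,j)$. Summing over $b$ proves the claim. $\square$

The next two lemmas concern single visits. For $x_1,\dots,x_m\in E$ let

$$\alpha_p:=\frac1m\sum_{i=1}^ma_p(x_i),\qquad\beta_p:=\frac1m\sum_{i=1}^mb_p(x_i).$$

Under $\mathbb E$ the $x_i$ are independent with law $\mu$. Under $\mathbb E_p$ the law of $x_1$ is changed to $a_p\mu$. We omit the subscript $p$ on other symbols when $p$ is fixed.

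**Lemma 2.** $1-\mathbb E[\sqrt{\alpha_p\beta_p}]\le3\kappa_p\delta_p/(2m)$.

*Proof.* The left-hand side equals $\frac12\mathbb E[(\sqrt\alpha-\sqrt\beta)^2]$, which is at most $\frac12\mathbb E[(\beta-\alpha)^2/(\alpha+\beta)]$. Put $s:=(\alpha+\beta)/2$. The inequality $1/s\le2+(1-s)_+^2/s$ and the Cauchy–Schwarz inequality give

$$\frac{(\beta-\alpha)^2}{\alpha+\beta}\le(\beta-\alpha)^2+(1-s)_+^2\,\frac1m\sum_{i=1}^m\frac{\Delta^2}{a+b}(x_i).$$

The first term has mean $\|\Delta\|^2/m\le2\kappa\delta/m$. For the second, let $s^\circ:=\sum_{i\ge2}(a+b)(x_i)/(2m)$. Then $s^\circ\le s$, and $s^\circ$ is independent of $x_1$. By symmetry, the second term has mean at most

$$\delta\,\mathbb E[(1-s^\circ)^2]\le\delta\,\frac{1+(m-1)(\kappa-1)}{m^2}\le\frac{\kappa\delta}m.\qquad\square$$

**Lemma 3.** *Let $k_p(x_2,\dots,x_m):=\int a_p(x_1)\sqrt{\beta_p/\alpha_p}\,\mu({\rm d}x_1)$, where the integral is over $\{a_p>0\}$. Under (1),*

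$${\rm var}\Big(\sum_{p\in A}k_p\Big)\le3\left\{\frac1{4m}\Big\|\sum_{p\in A}\Delta_p\Big\|^2+\frac{256\Lambda D}{m^2}+20n^2K^3e^{-m/(8K)}\right\}.$$

*Proof.* For $p\in A$ we have $m\ge4K\ge4\kappa_p$. With $\tilde\alpha:=\max\{\alpha,1/2\}$ and $\tilde\beta:=\max\{\beta,1/2\}$, define

$$\psi(\alpha,\beta):=\frac1{\tilde\alpha+(\tilde\alpha\tilde\beta)^{1/2}}-\frac12.$$

Then $\psi(1,1)=0$ and $|\psi|\le1/2$. Differentiation shows that $\psi$ is 2-Lipschitz in each argument. Write

$$\sqrt{\beta/\alpha}-1=\tfrac12(\beta-\alpha)+R+R',\qquad R:=(\beta-\alpha)\psi(\alpha,\beta).$$

The remainder $R'$ vanishes unless $\min\{\alpha,\beta\}<1/2$. We integrate each of the three terms against $a_p(x_1)\mu({\rm d}x_1)$, sum over $p\in A$, and bound the three variances separately.

*The linear term.* Up to a constant, this is $(2m)^{-1}\sum_{i\ge2}\sum_{p\in A}\Delta_p(x_i)$. Its variance is at most $\|\sum_A\Delta_p\|^2/(4m)$.

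*The term $R$.* Define $\alpha^\circ$, $\beta^\circ$ and $R^\circ$ by omitting $x_m$ from the sums while keeping the divisor $m$. Then

$$m|R-R^\circ|\le|\Delta(x_m)|\,|\psi(\alpha^\circ,\beta^\circ)|+2(a+b)(x_m)\,|\beta-\alpha|.\tag{5}$$

Since $m(\alpha^\circ-1)=a(x_1)-2+\sum_{i=2}^{m-1}\{a(x_i)-1\}$, we have

$$\mathbb E_p[(\alpha^\circ-1)^2]\le(4\kappa^2+m\kappa)/m^2\le2\kappa/m.$$

The same holds for $\beta^\circ$, so $\mathbb E_p[\psi(\alpha^\circ,\beta^\circ)^2]\le32\kappa/m$. Separating $x_1$ and $x_m$ from the other, centred, terms of $\beta-\alpha$ gives

$$\mathbb E_p[(a+b)(x_m)(\beta-\alpha)^2]\le\frac{(8\kappa+2m)\|\Delta\|^2}{m^2}\le\frac{8\kappa\delta}m.$$

As $(\alpha^\circ,\beta^\circ)$ is independent of $x_m$, (5) now implies

$$\mathbb E_p\left[\frac{(R_p-R_p^\circ)^2}{(a_p+b_p)(x_m)}\right]\le\frac{128\kappa_p\delta_p}{m^3}.$$

Let $X:=\sum_{p\in A}\int a_p(x_1)R_p\,\mu({\rm d}x_1)$, and define $X^\circ$ from $R_p^\circ$ in the same way. We have $\sum_A(a_p+b_p)\le2\Lambda$. The Cauchy–Schwarz inequality with weights $(a_p+b_p)(x_m)$, followed by Jensen's inequality, gives

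$$\mathbb E[(X-X^\circ)^2]\le2\Lambda\cdot128D/m^3.$$

By symmetry and the Efron–Stein inequality, ${\rm var}(X)\le256\Lambda D/m^2$.

*The term $R'$.* We have $R'^2\le(2\beta/\alpha+8K^2)\,\mathbb I(\min\{\alpha,\beta\}<1/2)$. Symmetry and Chernoff's bound for variables in $[0,K]$ give

$$\mathbb E_p[R'^2]=\mathbb E[\alpha R'^2;\alpha>0]\le10K^3\cdot2e^{-m/(8K)}.$$

By Jensen's and Minkowski's inequalities, this part of the sum has second moment at most $20n^2K^3e^{-m/(8K)}$. $\square$

*Proof of Proposition 2.* By Appendix A, $\mathbb E[W]=\int\tilde F\,{\rm d}\lambda\le1$. Observations outside $A$ do not interact with the pool, so

$$W=W_A\prod_{p\notin A}\frac{b_p}{a_p}(\zeta_p),\qquad W_A:=\prod_{p\in A}\frac{S_p'}{S_p}.\tag{6}$$

These factors are independent. Each has mean at most one; for $W_A$ this follows by applying Appendix A to the observations in $A$. By (3),

$$\prod_{p\notin A}\mu\big(\sqrt{a_pb_p}\big)\ge1-\frac12\sum_{p\notin A}\delta_p\ge1-\frac D{2K}.\tag{7}$$

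For $p\in A$ define an operator $Q_p$ on $L^2(\mu^{\otimes M})$ as follows. Given a pool $\xi$, draw $x_p\sim a_p\mu$, perform the visit to $p$, and let $\xi'$ be the new pool. Set

$$(Q_ph)(\xi):=\mathbb E\big[(S_p'/S_p)^{1/2}h(\xi')\mid\xi\big].$$

Given the order, $\zeta_p$ is independent of everything that happens before $p$ is visited. Hence $\mathbb E[\sqrt{W_A}]$ is the expectation in Lemma 1 for the operators $(Q_p)_{p\in A}$, with $\mathbf 1$ the constant function.

To see that $Q_p$ is a contraction, write

$$\langle h_1,Q_ph_2\rangle=\mathbb E_{J_p}\int\sum_{i\in J_p}h_1(\xi)h_2(\xi')\frac{a_p(x_p)b_p(x_i)}{\sqrt{S_pS_p'}}\,{\rm d}\mu^{\otimes(M+1)},$$

where $\xi'$ results from interchanging $x_p$ and $x_i$. Apply the Cauchy–Schwarz inequality, pairing $h_1^2$ with $1/S_p'$ and $h_2^2$ with $1/S_p$. Summing over $i$ bounds the first integral by $\|h_1\|^2$. Interchanging the variables $x_p$ and $x_i$ and then summing bounds the second by $\|h_2\|^2$. The same interchange shows that $Q_p^*$ is $Q_p$ with the roles of $a_p$ and $b_p$ reversed.

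By symmetry $\langle\mathbf 1,Q_p\mathbf 1\rangle=\mathbb E[\sqrt{\alpha_p\beta_p}]$, so Lemma 2 gives $t\le3D/(2m)$. The function $\sum_AQ_p\mathbf 1$ is a U-statistic in the $M$ pool particles, with kernel $\sum_Ak_p$ of order $m-1$. The variance of a U-statistic is at most the variance of its kernel times the ratio of its order to the sample size (Hoeffding, 1948). Therefore

$$\Big\|\sum_{p\in A}e_p\Big\|^2\le t^2+\frac mM{\rm var}\Big(\sum_{p\in A}k_p\Big).$$

The Cauchy–Schwarz inequality with weights $r_p(a_p+b_p)$ gives

$$\Big\|\sum_{p\notin A}\Delta_p\Big\|^2\le2\Lambda\sum_{p\notin A}\frac{\delta_p}{r_p}\le\frac{2\Lambda D}K.$$

Hence $\|\sum_A\Delta_p\|^2\le2V+4\Lambda D/K\le6M/c_0$. By Lemma 3 and (1),

$$\Big\|\sum_{p\in A}e_p\Big\|^2\le t^2+3\left\{\frac3{2c_0}+\frac{256D}m+20\cdot2^{-c_0/8}\right\}.$$

The same bound holds for $e^*$. Since $D/m\le D/K\le1/c_0$, Lemma 1 and (7) bound $1-\mathbb E[\sqrt W]$ by a function of $c_0$ alone that tends to zero. We fix $c_0\ge24$ so that it is at most $0.08$. $\square$

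## C Proof of Theorem 1

We compare Dirichlet forms using paths and flows, in the manner of Diaconis and Saloff-Coste (1993). For $h\in L^2(\Pi_\theta)$, let ${\rm var}_i(h)$ be the mean under $\Pi_\theta$ of the conditional variance of $h$ given all particles except $\zeta_i$. The Dirichlet form of the renewals and swaps at $\theta$ is

$$\mathcal D_\theta(h)=\sum_{j>n}{\rm var}_j(h)+\frac m{2M}\sum_{p\le n<j}X_{pj},$$

$$X_{pj}:=\mathbb E\iint\min\{a_p(u),a_p(u')\}\{h(u,u')-h(u',u)\}^2\mu({\rm d}u)\mu({\rm d}u').$$

Here we display only coordinates $p$ and $j$ of $h$, and $\mathbb E$ averages over the others under $\Pi_\theta$.

**Lemma 4.** *Under (1),*

$$\sum_{p\le n}r_p{\rm var}_p(h)+\sum_{j>n}{\rm var}_j(h)\le7\mathcal D_\theta(h).$$

*Proof.* Fix $p\le n<j$, and let $u,u'\sim a_p\mu$ and $x\sim\mu$ be independent. Then ${\rm var}_p(h)=\frac12\mathbb E[\{h(u,x)-h(u',x)\}^2]$. Consider the path

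$$(u,x)\to(u,u')\to(u',u)\to(u',x).$$

Its first and last increments have the same mean square,

$$R_{pj}:=\iint a_p(u')\{h(\zeta)-h(\zeta^{j\leftarrow u'})\}^2\,\Pi_\theta({\rm d}\zeta)\mu({\rm d}u'),$$

where $\zeta^{j\leftarrow u'}$ is $\zeta$ with coordinate $j$ replaced by $u'$. The middle increment has mean square at most $\kappa_pX_{pj}$. Thus

$${\rm var}_p(h)\le3R_{pj}+\tfrac32\kappa_pX_{pj}.$$

Since $\sum_pr_pa_p\le M$, we have $\sum_pr_pR_{pj}\le2M{\rm var}_j(h)$. Also $r_p\kappa_p\le K\le m$. Multiplying by $r_p$, summing over $p$ and averaging over $j$ gives

$$\sum_pr_p{\rm var}_p(h)\le6\sum_{j>n}{\rm var}_j(h)+\frac{3m}{2M}\sum_{p,j}X_{pj}.\qquad\square$$

**Lemma 5.** *Assume (1), let $\theta\sim\theta'$, and put $\rho(\zeta):=\mathbb E[\sqrt W\mid\zeta]$. Then ${\rm cov}_{\Pi_\theta}(\rho,h)^2\le14\mathcal D_\theta(h)$ for every $h\in L^2(\Pi_\theta)$.*

*Proof.* By (6), $\rho$ is a product of independent factors with second moments at most one. Hence $\Pi_\theta(\rho^2)\le1$ and, for $p\notin A$,

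$${\rm var}_p(\rho)\le{\rm var}_{a_p\mu}\big(\sqrt{b_p/a_p}\big)\le\|\sqrt{a_p}-\sqrt{b_p}\|^2\le\delta_p.$$

Reveal the coordinates $p\in[\![1,n]\!]\setminus A$ one at a time, and then all remaining coordinates together. The covariance is the sum of the covariances of the corresponding martingale increments of $\rho$ and $h$.

By independence and Jensen's inequality, the increments at such a $p$ have mean squares at most ${\rm var}_p(\rho)$ and ${\rm var}_p(h)$. The last increment of $\rho$ has mean square at most one. By the Efron–Stein inequality, that of $h$ has mean square at most $\sum_{p\in A}{\rm var}_p(h)+\sum_{j>n}{\rm var}_j(h)$. Since $r_p=1$ on $A$, the Cauchy–Schwarz inequality gives

$${\rm cov}_{\Pi_\theta}(\rho,h)^2\le\Big(1+\sum_{p\notin A}\frac{\delta_p}{r_p}\Big)\Big(\sum_{p\le n}r_p{\rm var}_p(h)+\sum_{j>n}{\rm var}_j(h)\Big).$$

The first factor is at most $1+D/K\le2$, and Lemma 4 bounds the second. $\square$

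*Proof of Theorem 1.* Let $h\in L^2(\Pi)$, and put $h_\theta:=h(\theta,\cdot)$ and $\bar h(\theta):=\Pi_\theta(h_\theta)$. The Dirichlet forms of $\mathcal L$ and $P_\star$ are

$$\mathcal D(h)=\mathcal D_{\rm sweep}(h)+\int\mathcal D_\theta(h_\theta)\pi(\theta){\rm d}\theta,\qquad\mathcal D_\star(\bar h)=\frac12\iint\Gamma(\theta,\theta')\{\bar h(\theta)-\bar h(\theta')\}^2{\rm d}\theta\,{\rm d}\theta',$$

where $\Gamma(\theta,\theta'):=\min\{\pi(\theta)q(\theta,\theta'),\pi(\theta')q(\theta',\theta)\}$. By (4),

$$\mathcal D_{\rm sweep}(h)\ge\frac12\iint\Gamma(\theta,\theta')\,\mathcal I(\theta,\theta')\,{\rm d}\theta\,{\rm d}\theta',\qquad\mathcal I:=\int\min\{F,\tilde F\}\{h_\theta(\zeta)-h_{\theta'}(\zeta')\}^2{\rm d}\lambda.$$

Fix $\theta\sim\theta'$. The measure $(F\tilde F)^{1/2}\lambda$ has mass $\varrho=\mathbb E[\sqrt W]\ge0.92$. Its marginals for $\zeta$ and $\zeta'$ are $\rho\Pi_\theta$ and $\rho'\Pi_{\theta'}$, where $\rho'$ is defined like $\rho$ for the opposite move. Therefore

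$$\int(F\tilde F)^{1/2}\{h_\theta(\zeta)-h_{\theta'}(\zeta')\}{\rm d}\lambda=\varrho\{\bar h(\theta)-\bar h(\theta')\}+{\rm cov}_{\Pi_\theta}(\rho,h_\theta)-{\rm cov}_{\Pi_{\theta'}}(\rho',h_{\theta'}).$$

The square of the left-hand side is at most $\mathcal I\int\max\{F,\tilde F\}{\rm d}\lambda\le2\mathcal I$. With Lemma 5, this gives

$$\varrho^2\{\bar h(\theta)-\bar h(\theta')\}^2\le6\mathcal I+42\mathcal D_\theta(h_\theta)+42\mathcal D_{\theta'}(h_{\theta'}).$$

Integrate against $\Gamma/2$, using $\int\Gamma(\theta,\theta'){\rm d}\theta'\le\pi(\theta)$ and $42/0.92^2<50$. We obtain

$$\mathcal D_\star(\bar h)\le50\,\mathcal D(h).\tag{8}$$

Take $\varphi$ with $\pi(\varphi)=0$, and let $\mathsf m$ be its spectral measure for $-\mathcal L$. Since $\Pi(\varphi h)=\pi(\varphi\bar h)$, (8) implies

$$\int\frac{\mathsf m({\rm d}x)}x=\sup_h\{2\Pi(\varphi h)-\mathcal D(h)\}\le50\sup_{\bar h\in L^2(\pi)}\{2\pi(\varphi\bar h)-\mathcal D_\star(\bar h)\}.$$

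By the spectral formula for asymptotic variances of reversible chains (Kipnis and Varadhan, 1986), the last supremum equals $\{{\rm var}(\varphi,P_\star)+{\rm var}_\pi(\varphi)\}/2$, and

$${\rm var}(\varphi,P)=\int\frac{1+e^{-x}}{1-e^{-x}}\,\mathsf m({\rm d}x)\le{\rm var}_\pi(\varphi)+2\int\frac{\mathsf m({\rm d}x)}x.$$

This proves the first claim. For the second, (8), the Efron–Stein inequality and Lemma 4 give

$${\rm var}_\Pi(h)={\rm var}_\pi(\bar h)+\int{\rm var}_{\Pi_\theta}(h_\theta)\pi(\theta){\rm d}\theta\le\left\{\frac{50}{{\rm gap}(P_\star)}+\frac7{\min_pr_p}\right\}\mathcal D(h).$$

We conclude using $P=e^{\mathcal L}$ and $1/(1-e^{-x})\le1+1/x$. $\square$

## D Proofs of Theorem 2 and Corollary 1

Let $h_C:=\{s_C-\mu(s_C)\}/\|s_C-\mu(s_C)\|$, or zero if the norm vanishes. This function is bounded because the $\kappa_p$ are finite. The likelihood at $t$ is

$$\gamma(\theta)\prod_p\{1+t\mu(h_{C(p,\theta)}\bar G_{p,\theta})\}.$$

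Hence $\Psi(t):=\pi^t(\varphi)$ is continuously differentiable near zero, and

$$\Psi'(0)=\sum_C\mu(h_Cs_C)=\sum_C\|s_C-\mu(s_C)\|.$$

The score of the $S$ draws is a sum of martingale differences, since the rule for choosing cells does not depend on $t$. Each difference has conditional variance $\mu\{h_C^2/(1+th_C)\}\le1+\mathcal O(t_0)$. The Fisher information is thus at most $S\{1+\mathcal O(t_0)\}$ for $|t|\le t_0$.

Choose a smooth density $\chi$ on $[-t_0,t_0]$ that vanishes at the endpoints and has finite Fisher information $I(\chi)$. The van Trees inequality (Gill and Levit, 1995) bounds the $\chi$-average of the mean squared error below by

$$\frac{(\int\Psi'\chi)^2}{S\{1+\mathcal O(t_0)\}+I(\chi)}.$$

Multiplying by $S$ and letting $S\to\infty$ and then $t_0\downarrow0$ proves the theorem.

In the corollary, ${\rm var}_\pi(\varphi)=\varpi(1-\varpi)$ and

$$s_C=\varpi(1-\varpi)\Big(\sum_{p:(p,\theta')\in C}b_p-\sum_{p:(p,\theta)\in C}a_p\Big).$$

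The four bounds follow, discarding the cells that belong to $\theta'$ in cases 2 and 4. $\square$

## E Proofs of Theorem 3 and Proposition 3

**Lemma 6.** *Let $Y_1,\dots,Y_n$ be independent and identically distributed, and let $\tau$ take values in $[0,K]$. Suppose that $\mathsf E[\tau(Y_1)\mathbb I(Y_1\in B)]\le c_1$ for every cell $B$ of a countable partition. Then with probability at least $1-\eta$,*

$$\max_B\sum_{p:Y_p\in B}\tau(Y_p)\le2c_1n+K\{1+\log(n/\eta)\}.$$

*Proof.* Given $Y_p$, let $X$ be the sum of $\tau$ over the other observations in its cell. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathsf E[e^{X/K}\mid Y_p]\le e^{2c_1n/K}$. Apply Markov's inequality and a union bound over $p$. $\square$

*Proof of Theorem 3.* The constant $c$ may change from line to line and depends only on $(k,d,L,\eta)$. Write $\nu:=\nu_{\theta_0}$.

The densities $\nu_\theta=f_\theta*g_\epsilon$ inherit the Lipschitz condition on $\log f_\theta$. They are bounded above by $c$, so $v\ge1/c$. For all $\theta$, the functions $f_\theta$, $\nu_\theta$ and $\nu$ are within constant factors of each other. Since $f_\theta(x)\le e^{L|x-y|}f_\theta(y)$ and $\epsilon\le1$,

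$$\int(1+|x-y|/\epsilon)^2g_\epsilon(x-y)f_\theta(x){\rm d}x\le c\,\nu(y).\tag{9}$$

We take $\kappa_p=c\epsilon^{-k}/\nu(Y_p)$, with $c$ large enough that $\kappa_p\ge g_\epsilon(0)/\nu_\theta(Y_p)$ for all $\theta$. With probability at least $1-L/n$, every $Y_p$ lies in $\mathsf B$. Each of the following three bounds holds on this event, apart from a set of probability at most $\eta/3$.

*The bound on $D$.* Let $\theta_s$, $0\le s\le1$, be the segment from $\theta$ to $\theta'$. For almost every $s$,

$$|\partial_s\log\bar G_{p,\theta_s}(u)|\le L|\theta-\theta'|\big(1+|T_{\theta_s}(u)-Y_p|/\epsilon^2\big).$$

Minkowski's inequality and (9) give $\|\sqrt{a_p}-\sqrt{b_p}\|\le c|\theta-\theta'|/\epsilon$. By (3), $\delta_p\le c/(n\epsilon^2)$ whenever $\theta\sim\theta'$. Since $\mathsf E[\mathbb I_{\mathsf B}(Y_1)/\nu(Y_1)]\le Lv$, Markov's inequality gives $D\le cH$. We may therefore fix a non-random $K\in[1,cH]$ with $K\ge c_0D$.

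*The bound on $\Lambda$.* Partition $\mathbb R^k$ into cubes of side $\epsilon$, and let $\tau(Y_p):=\min\{\kappa_p,K\}$. The hypothesis of Lemma 6 holds with $c_1=c$. Moreover,

$$r_p\bar G_{p,\theta}(u)\le\tau(Y_p)\exp\{-|T_\theta(u)-Y_p|^2/(2\epsilon^2)\}.$$

The suprema of the Gaussian factor over the cubes sum to at most $c$. Hence $\Lambda\le c(n+K\log n)$.

*The bound on $V$.* Let $\Sigma_\theta(x):=\sum_pg_\epsilon(x-Y_p)/\nu_\theta(Y_p)$, so that $\sum_p\bar G_{p,\theta}=\Sigma_\theta\circ T_\theta$. Along the segment, the derivative of this function is bounded in absolute value by

$$L|\theta-\theta'|\,(\Sigma_{\theta_s}+|\nabla\Sigma_{\theta_s}|)\circ T_{\theta_s}.$$

Define $\ell_\theta:=\nu/\nu_\theta$ and

$$z(y):=\frac{\mathbb I_{\mathsf B}(y)}{\nu(y)}(g_\epsilon,\nabla g_\epsilon)(\cdot-y)\in\mathbb H:=L^2(f_{\theta_0};\mathbb R^{k+1}).$$

By Minkowski's inequality,

$$V\le\frac cn\sup_\theta\Big\|\sum_p\ell_\theta(Y_p)z(Y_p)\Big\|_{\mathbb H}^2.\tag{10}$$

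The function $\ell_\theta(y)$ is bounded and Lipschitz in $(\theta,y)$. The mean of one summand in (10) is

$$x\mapsto\int_{\mathsf B}w(y)\ell_\theta(y)(g_\epsilon,\nabla g_\epsilon)(x-y){\rm d}y.$$

Taken over all of $\mathbb R^k$, this integral is bounded by $c$, because $w\ell_\theta$ is bounded and Lipschitz. By Jensen's inequality and (9), the integral over $\mathsf B^\complement$ has squared norm at most $c\epsilon^{-2}\nu(\mathsf B^\complement)$. The mean of the sum therefore has squared norm at most $c(n^2+\epsilon^{-2})$.

For the fluctuations, (9) gives $\|z(y)\|_{\mathbb H}^2\le c\epsilon^{-k-2}\mathbb I_{\mathsf B}(y)/\nu(y)$. Thus $\Xi^2:=\sum_p\|z(Y_p)\|_{\mathbb H}^2$ has mean at most $cnH$. Let $\varsigma_p$ be independent uniform signs, and put

$$X_\theta:=\Big\|\sum_p\varsigma_p\ell_\theta(Y_p)z(Y_p)\Big\|_{\mathbb H}.$$

Given the data, the Kahane–Khintchine inequality shows that $X_\theta-X_{\theta'}$ has sub-Gaussian norm at most $c|\theta-\theta'|\Xi$. Also $\mathbb E[X_{\theta_0}]\le\Xi$. Dudley's entropy bound on the bounded set $\Theta\subset\mathbb R^d$ gives $\mathbb E[\sup_\theta X_\theta]\le c\,\Xi$. By symmetrization, the supremum of the norm of the centred sum in (10) has mean at most $c\sqrt{nH}$. These three standard tools are in Ledoux and Talagrand (1991, Chapters 4, 11 and 6).

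Markov's inequality and $\epsilon^{-2}\le cH$ now give $V\le c(n+H)$. The smallest integers $m$ and $M$ that satisfy (1) therefore satisfy (2). $\square$

*Proof of Proposition 3.* The assumption implies that all the $\nu_\theta$ are within constant factors of $\nu:=\nu_{\theta_0}$. We take $\kappa_p=c/\nu(Y_p)$. Put $\vartheta:=L^2n^{-1/2}$, and let $\theta\sim\theta'$.

Splitting the integral that defines $\delta_p$ into the intersection and the symmetric difference of $\{T_\theta=Y_p\}$ and $\{T_{\theta'}=Y_p\}$ gives $\delta_p\le\vartheta^2+2\vartheta$. Since $\mathsf E[1/\nu(Y_1)]=|\mathsf Y|$, we have $D\le cH$ with probability at least $1-\eta/3$. Choose $K$ as before. Lemma 6, applied to singletons, gives $\Lambda\le c(n+K\log n)$ with the same probability.

Let $n_y$ be the number of observations equal to $y$, and put $z_\theta(y):=n_y/\nu_\theta(y)-n$. Pearson's statistic is $\chi^2_\theta:=n^{-1}\sum_y\nu_\theta(y)z_\theta(y)^2$. We have

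$$\sum_p\Delta_p=(z_{\theta'}-z_\theta)\circ T_{\theta'}+(z_\theta\circ T_{\theta'}-z_\theta\circ T_\theta).$$

Since $|z_{\theta'}-z_\theta|(y)\le\vartheta n_y/\nu_{\theta'}(y)$, the first term has squared norm at most $\vartheta^2(n^2+n\chi^2_{\theta'})$. The second vanishes where $T_\theta=T_{\theta'}$, and has squared norm at most $2\vartheta n\chi_\theta^2$.

Finally, $\sup_\theta\chi^2_\theta\le c(\chi^2_{\theta_0}+\sqrt n)$ and $\mathsf E[\chi^2_{\theta_0}]=|\mathsf Y|-1$. Hence $V\le c(n+H)$ with probability at least $1-\eta/3$, and we conclude as before. $\square$

## F Proof of Theorem 4

**Lemma 7.** *Let $X_1,\dots,X_n$ be independent and identically distributed in a separable Hilbert space, with $\|X_1\|\ge s>0$ almost surely. Then $\mathbb P(\|\sum_pX_p\|^2>ns^2/800)\ge1/72$.*

*Proof.* Let $\varsigma_p$ be independent uniform signs. Given the $X_p$, the variable $\|\sum_p\varsigma_pX_p\|^2$ has mean at least $ns^2$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it exceeds $ns^2/2$ with probability at least $1/12$.

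Given the signs instead, $\sum_p\varsigma_pX_p$ is the difference of two sums of at most $n$ terms. Montgomery-Smith (1993, Theorem 1) proved that partial sums $S_j$ of independent, identically distributed vectors satisfy $\mathbb P(\|S_j\|>t)\le3\mathbb P(\|S_n\|>t/10)$ for $j\le n$. Hence

$$1/12\le6\,\mathbb P\big(\|S_n\|>s\sqrt{n/2}/20\big).\qquad\square$$

*Proof of Theorem 4.* Here $c$ denotes positive constants depending only on $\mu$. Let $f$ be the density of $\mu$, let $L\ge1$ be a Lipschitz constant of $\log f$, and write $\nu:=\nu_0$ and $\theta':=n^{-1/2}$. As in Appendix E, $f$ and $\nu$ are bounded and within constant factors of each other.

*The posterior probability.* The posterior log odds are $\sum_p\ell(Y_p)$, where $\ell:=\log(\nu_{\theta'}/\nu)$. We have $|\ell|\le L/\sqrt n$ and $\mathsf E[e^{\ell(Y_1)}]=1$, so $\mathsf E[\ell(Y_1)]=\mathcal O(1/n)$. The log odds thus have bounded second moment. Hence $\varpi(1-\varpi)\ge c$ with probability at least $0.999$.

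*Single observations.* Let $a_y(u):=g_\epsilon(u-y)/\nu(y)$, so that $a_p=a_{Y_p}$ and $b_p=a_{Y_p-\theta'\mathbf e_1}$. The set $\{y+\epsilon z:|z|\le1,\ z_1\ge1/2\}$ has $\mu$-measure at least $c\epsilon^k\nu(y)$. On this set $a_y\ge c\epsilon^{-k}/\nu(y)$ and, for $\epsilon\le1/(4L)$,

$$\frac{a_{y-\theta'\mathbf e_1}}{a_y}\le\exp\left(-\frac{\theta'}{2\epsilon}+L\theta'\right)\le\exp\left(-\frac{\theta'}{4\epsilon}\right).$$

Since $\theta'\le\epsilon$ and $\nu$ is bounded, for small enough $\epsilon_0$ every observation satisfies

$$\|\Delta_p\|^2\ge c\,\epsilon^{-k-2}/n,\qquad\|a_p-1\|^2=\|a_p\|^2-1\ge c\,\epsilon^{-k}.$$

These inequalities bound the third and fourth quantities in Corollary 1 directly. By Lemma 7, each of the inequalities

$$\Big\|\sum_p\Delta_p\Big\|^2\ge c\,\epsilon^{-k-2},\qquad\Big\|\sum_p(a_p-1)\Big\|^2\ge c\,n\epsilon^{-k}$$

holds with probability at least $1/72$.

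*The term $n$.* Let $\phi(u):=u_1$, and let $U\sim a_y\mu$. Differentiating under the integral gives

$$\frac{\partial}{\partial y_1}\mu(\phi a_y)={\rm var}(U_1/\epsilon).$$

The density of $(U-y)/\epsilon$ at $z$ is at most a constant times $e^{-|z|^2/2+L|z|}$. Its first marginal is therefore uniformly bounded, so this variance is at least $c$. It follows that $\mu(\phi\Delta_p)\le-c/\sqrt n$ for every $p$. By the Cauchy–Schwarz inequality, $\|\sum_p\Delta_p\|^2\ge cn$ for every data set.

The theorem follows from Corollary 1, since $1/72-0.001>1/100$. $\square$
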